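\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ulp}{\underline{p}}
\newcommand{\olp}{\overline{p}}

\title{Geometric Convergence of Policy Iteration for Hitting Probabilities of Semialgebraic Imprecise Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

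\begin{document}
\maketitle

\begin{abstract}
Lower and upper hitting probabilities of an imprecise Markov chain can be computed by policy iteration. The existing iteration bound counts extreme points, so it says nothing about curved credal sets. We analyse the exact iteration for all chains on $N$ states whose separately specified, compact and convex credal sets are each described by at most $s$ polynomial inequalities of degree at most $D$, where $D\ge2$. We prove that, for every $\delta>0$, at most $(sD)^{O(N^2)}$ iterations move the iterate by an amount between $\delta$ and $2\delta$. This bound does not depend on the coefficients of the polynomials, and it needs no discounting and no bound on absorption times. We also prove that the iterates converge geometrically, even when no chain attains the upper hitting probability. For upper hitting probabilities, the asymptotic number of iterations per correct bit is $D^{\Theta(N^2)}$ in the worst case. If the coefficients are $\tau$-bit integers, then $(sD)^{O(N^2)}(\tau+\ell)$ iterations guarantee error at most $2^{-\ell}$. For general compact convex credal sets, in contrast, convergence can be arbitrarily slow. The main tool is a quantitative Sard theorem in logarithmic coordinates.
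\end{abstract}

\section{Introduction}

In an imprecise Markov chain (IMC), each row of the transition matrix is only known to lie in a convex set of distributions, called a credal set~\cite{DHQ}. The lower and upper hitting probabilities are the tightest bounds that this information gives on the probability of ever entering a target set~\cite{KTD}. Credal sets obtained from data are often curved. Ellipsoids, $\chi^2$ balls and likelihood regions are typical examples.

Our starting point is the work of Sangalli, Reubsaet, Quaeghebeur and Krak~\cite{SRQK}. Following Krak's method for hitting times~\cite{Krak}, they compute both bounds by a version of Howard's policy iteration~\cite{Howard}. They prove convergence, and they bound the number of iterations by the number of extreme points of the set of transition matrices. For curved credal sets this number is infinite, and their analysis gives no rate. They also show that the upper hitting probability may be attained by no chain, and that its fixed-point equation may have many solutions. Contraction arguments are then unavailable.

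Their worst-case example suggests what a general bound should look like. Its credal set is a polygon inscribed in a parabola, and the algorithm visits every vertex. On the full parabola the algorithm never stops. Yet each step is about half as long as the one before, so the number of steps \emph{of each size} is bounded. We prove that this holds for all semialgebraic credal sets.

Suppose that the chain has $N$ states and separately specified, compact and convex credal sets, each described by at most $s$ polynomials of degree at most $D$, where $D\ge2$. Let $M\le N^2$ be the number of possible transitions, and let every iteration be carried out exactly. Our contributions are the following.
\begin{enumerate}
\item[(i)] For every $\delta>0$, at most $(sD)^{O(M)}$ iterations move the iterate by an amount in $(\delta,2\delta]$, whatever the coefficients of the polynomials (Theorem~\ref{th:scale}).
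\item[(ii)] The error eventually shrinks at every iteration by a factor $1-D^{-O(M)}$ or better (Theorem~\ref{th:rate}).
\item[(iii)] For $\tau$-bit integer coefficients, the error is at most $2^{-\ell}$ after $(sD)^{O(M)}(\tau+\ell)$ iterations (Corollary~\ref{cor:bits}). This follows from an error bound for real coefficients in which the absorption time of just one comparison chain appears (Theorem~\ref{th:error}).
\item[(iv)] For upper hitting probabilities, the dependence on $D$ in (i) and (ii) is optimal up to the constant in the exponent. Some chains need at least $\frac12D^{\lfloor (N-2)^2/4\rfloor}$ iterations per bit asymptotically, from every starting point (Theorem~\ref{th:lower}).
\end{enumerate}
The constants are exponential in $M$, as (iv) shows they must be. They describe the worst case and are not meant as practical estimates.

Several earlier results are close to ours. With finitely many actions, policy iteration is strongly polynomial for a fixed discount factor~\cite{HMZ} and exponential in general~\cite{Fearnley}. The first result has recently been extended to $L_1$ and $L_\infty$ uncertainty sets, again for a fixed discount factor~\cite{Asadi1,Asadi2}; see also~\cite{ZY}. Heck et al.~\cite{Heck} treat undiscounted models with general uncertainty sets by value iteration, and prove that their method terminates with a valid enclosure.

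Policy iteration is also a form of Newton's method, and it converges superlinearly when the matrices to be inverted have uniformly bounded inverses~\cite{PB,BMZ}. This covers the tail of the algorithm for lower hitting probabilities, so (ii) is new only for upper hitting probabilities. It does not give (i) in either case. For singular equations, Esparza, Kiefer and Luttenberger~\cite{EKL} proved that Newton's method converges linearly on systems of polynomials with nonnegative coefficients, and that it may need exponentially many iterations per bit. Later work allows minima and maxima~\cite{EGKS} and gives bounds in terms of the encoding length~\cite{SEY}. These are the closest analogues of (ii)--(iv) that we know. The transition operators of curved credal sets are in general not of that form.

Our method is different. We show that each iterate is a near-critical point of the total hitting probability, when distances are measured by the logarithms of the expected numbers of visits to the states. We then prove that near-critical values are rare. The idea of counting near-critical values is due to Yomdin~\cite{Yomdin}, and Kurdyka, Orro and Simon~\cite{KOS} proved a Sard theorem for critical points at infinity. We need a version that is quantitative, holds on unbounded and singular sets, and is invariant under rescaling each of the visit counts.

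Section~\ref{sec:prelim} recalls the algorithms and the facts that we use from algebraic geometry. Section~\ref{sec:sard} proves the Sard theorem, and Section~\ref{sec:iter} derives the iteration bounds from it. Section~\ref{sec:tight} gives the lower bounds, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Here we fix notation, put the two algorithms in a common form, and define the class of credal sets that we study. We write $\N$ for the positive integers.

\subsection{Imprecise Markov Chains and Hitting Probabilities}

Let $\X$ be a set of $N$ states and let $A\subseteq\X$ be a nonempty target. For each $x\in\X$, let $\T_x$ be a nonempty compact convex set of probability mass functions on $\X$. The set $\T$ consists of all matrices $T$ with $T(x,\cdot)\in\T_x$ for every $x$, so its rows are separately specified. These assumptions hold throughout.

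For $T\in\T$, let $p^T(x)$ be the probability that the Markov chain with matrix $T$, started in $x$, ever visits $A$. Put $\C_T\coloneqq\{x\mid p^T(x)=0\}$. The lower and upper hitting probabilities are the pointwise bounds
\[
\ulp\coloneqq\inf_{T\in\T}p^T\qquad\text{and}\qquad\olp\coloneqq\sup_{T\in\T}p^T .
\]
We write $p^*$ for $\ulp$ in the \emph{lower case} and for $\olp$ in the \emph{upper case}. Let $\Z\coloneqq\{x\mid p^*(x)=0\}$, let $\Y\coloneqq\X\setminus(A\cup\Z)$ and let $n\coloneqq|\Y|$. We assume $n\ge1$, since otherwise there is nothing to compute.

\subsection{The Iterative Algorithms}

A \emph{run} starts from any $T_1\in\T$ with $\C_{T_1}=\Z$. Iteration $k$ computes $p_k\coloneqq p^{T_k}$. It then chooses each row $T_{k+1}(x,\cdot)$ as an extreme point of $\T_x$ that minimises (lower case) or maximises (upper case) the expectation of $p_k$. In the upper case, a row that is already a maximiser is kept instead. All other ties may be broken arbitrarily.

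\begin{prop}[{\cite[Section 4]{SRQK}}]\label{prop:source}
In every run, $\C_{T_k}=\Z$ for all $k$, and $(p_k)$ converges monotonically to $p^*$.
\end{prop}

We define the \emph{gain} and the \emph{error} of iteration $k$ as
\[
\Delta_k\coloneqq\|p_{k+1}-p_k\|_1\qquad\text{and}\qquad e_k\coloneqq\|p^*-p_k\|_1 .
\]
By monotonicity, $\Delta_k=e_k-e_{k+1}\le n$.

Call $T\in\T$ \emph{transient} if its restriction $T|_\Y$ to $\Y\times\Y$ has spectral radius less than one. Every $T_k$ is transient, because under $T_k$ each state of $\Y$ reaches $A$. Let $B\coloneqq A$ in the upper case and $B\coloneqq\Z$ in the lower case, and put $r_T(y)\coloneqq\sum_{x\in B}T(y,x)$ for $y\in\Y$. For transient $T$ we define
\[
G_T\coloneqq(I-T|_\Y)^{-1}=\sum_{j\ge0}(T|_\Y)^j,\qquad
v^T\coloneqq G_Tr_T,\qquad
\mu_T\coloneqq\one^\top G_T,\qquad
\sigma(T)\coloneqq\one^\top v^T .
\]
Thus $v^T(y)$ is the probability of leaving $\Y$ through $B$ when starting in $y$. The number $\mu_T(y)\ge1$ is the expected number of visits to $y$ before leaving $\Y$, summed over all starting states. We call $h_T\coloneqq\|G_T\one\|_\infty$ the \emph{absorption time} of $T$.

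Write $v_k\coloneqq v^{T_k}$ and $\sigma_k\coloneqq\sigma(T_k)$. On $\Y$ we have $v_k=p_k$ in the upper case and $v_k=1-p_k$ in the lower case. So in both cases $\sigma_k$ increases to a limit $\sigma^*$, with $\Delta_k=\sigma_{k+1}-\sigma_k$ and $e_k=\sigma^*-\sigma_k$. In both cases, too, $T_{k+1}$ attains the componentwise maximum in the \emph{residual}
\[
g_k\coloneqq\max_{T\in\T}\bigl(r_T+T|_\Y\,v_k-v_k\bigr).
\]
Taking $T=T_k$ shows that $g_k\ge0$. The next lemma is the classical comparison of two policies~\cite{Puterman}. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:compare}
For every transient $T\in\T$ and every $k$,
\[
v^T-v_k\le G_Tg_k\qquad\text{and}\qquad\sigma(T)-\sigma_k\le\mu_Tg_k ,
\]
with equality for $T=T_{k+1}$. In particular, $\Delta_k=\mu_{T_{k+1}}g_k\ge\|g_k\|_\infty$.
\end{lemma}

\subsection{Semialgebraic Credal Sets}

A subset of $\R^m$ is \emph{semialgebraic} if membership in it is determined by the signs ($-$, $0$ or $+$) of finitely many real polynomials. A function is semialgebraic if its graph is.

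\begin{defn}
Let $s\ge1$ and $D\ge2$ be integers. The set $\T$ has \emph{format} $(s,D)$ if, for every $y\in\Y$, membership in $\T_y\subseteq\R^\X$ is determined by the signs of at most $s$ real polynomials of degree at most $D$.
\end{defn}

For example, intersections of ellipsoids or $\chi^2$ balls with the simplex give format $(N+2,2)$. Polytopes, Hellinger balls, $L_p$ balls with rational $p\ge1$ and likelihood regions for integer counts are semialgebraic as well. Kullback--Leibler balls are not, in general.

Let $\E$ be the set of pairs $(y,x)\in\Y\times\X$ with $T(y,x)>0$ for some $T\in\T$, and let $M\coloneqq|\E|$. Then $n\le M\le N^2$.

We use the following standard facts.
\begin{description}
\item[(F1)] A set defined from polynomial inequalities by Boolean operations and real quantifiers is semialgebraic. A semialgebraic subset of $\R$ is a finite union of points and intervals. After finitely many points are removed from an interval, a semialgebraic function on it is $C^1$ and monotone on each remaining piece. A surjective semialgebraic map has a semialgebraic right inverse~\cite{vdD}.
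\item[(F2)] The zero set in $\R^m$ of a polynomial of degree at most $b$ has at most $b(2b-1)^{m-1}$ connected components~\cite{Milnor}.
\item[(F3)] For $j$ polynomials of degree at most $b$, the degrees of the irreducible components of their common zero set in $\CC^m$ sum to at most $b^j$~\cite{Heintz}.
\item[(F4)] Given $s$ polynomials of degree at most $D$ in $m$ variables, at most $\binom{sD+m}{m}\le(sD+1)^m$ subsets of them occur as the set of those that vanish at a point~\cite{RBG}.
\item[(F5)] Suppose that a nonempty subset of $\R^m$ is determined by the signs of $j$ polynomials of degree at most $D$, with integer coefficients of modulus at most $2^\tau$, where $D\ge2$ and $\tau\ge1$. Then it contains a point of norm at most $2^{(\tau+\log_2j)D^{O(m)}}$~\cite{BR}.
\end{description}

\section{Near-Critical Values in Logarithmic Coordinates}\label{sec:sard}

This section does not involve Markov chains. Fix integers $m\ge2$ and $d\ge4$, and a nonnegative polynomial $Q$ on $\R^m$ of degree at most $d$. Its zero set may be singular and unbounded.

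\begin{defn}\label{def:crit}
Let $\delta>0$. A zero $z$ of $Q$ is \emph{$\delta$-critical} if there are $\gamma_2,\dots,\gamma_m\in\R$ with $\sum_{j\ge2}|\gamma_jz_j|\le\delta$ such that $z$ is a local maximiser of
\[
\varphi(w)\coloneqq w_1-\sum_{j\ge2}\gamma_jw_j
\]
on $\{Q=0\}$. We write $S_Q(\delta)$ for the set of first coordinates of the $\delta$-critical points.
\end{defn}

Near such a point, changing the other coordinates by a small \emph{relative} amount $\eta$ raises the first coordinate by at most $\delta\eta$. The sets $S_Q(\delta)$ grow with $\delta$.

\begin{theorem}\label{th:sard}
For every $\delta>0$, the set $S_Q(\delta)$ can be covered by $d^{21m}$ closed intervals of length $\delta$.
\end{theorem}

The reason is that, along a long curve of $\delta$-critical points, some coordinate would have to change exponentially fast, and algebraic functions cannot do that for long. Three lemmas, proved in Appendix~\ref{app}, make this precise. The first replaces Definition~\ref{def:crit} by one polynomial inequality.

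\begin{lemma}\label{lem:open}
Every $\delta$-critical point lies in the closure of $\{P>0\}$, where
\begin{equation}\label{eq:P}
P(w)\coloneqq4\delta^2\bigl(\partial_1Q(w)\bigr)^2-Q(w)^2-\sum_{j\ge2}\bigl(w_j\,\partial_jQ(w)\bigr)^2 .
\end{equation}
\end{lemma}

The second finds a curve of controlled degree in such a set.

\begin{lemma}\label{lem:curve}
Let $P$ be a real polynomial on $\R^m$ of degree at most $2d$. Let $J$ be a compact interval contained in the projection of $\{P>0\}$ onto the first coordinate. Then there is a semialgebraic map $w\colon J\to\{P>0\}$ with $w_1(t)=t$ that has the following property. For every polynomial $f$ of degree at most $d$, some nonzero $\Phi\in\CC[t,u]$ of degree at most $d(2d+2)^{m-1}$ satisfies $\Phi(t,f(w(t)))=0$ on $J$.
\end{lemma}

For a semialgebraic function $f$ on an interval, let $\Lambda f\coloneqq|f'/f|$ where $f$ is differentiable and nonzero, and let $\Lambda f\coloneqq0$ elsewhere. By (F1), $|f'|=|f|\,\Lambda f$ at all but finitely many points. The third lemma limits exponential growth.

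\begin{lemma}\label{lem:growth}
Let $f_1,\dots,f_m$ be semialgebraic functions on a compact interval $J$. Suppose that $\Phi_i(t,f_i(t))=0$ on $J$ for nonzero polynomials $\Phi_i\in\CC[t,u]$ of degree at most $L$, where $L\ge2$. If $\sum_i\Lambda f_i\ge1/\delta$ at all but finitely many points, then $|J|\le16m^2L^7\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:sard}]
Let $P$ be given by \eqref{eq:P}, and let $U$ be the projection of $\{P>0\}$ onto the first coordinate. By Lemma~\ref{lem:open}, $S_Q(\delta)$ lies in the closure of $U$. The set $\{P\ne0\}$ is homeomorphic to $\{(w,u)\in\R^{m+1}\mid uP(w)=1\}$, and every component of $\{P>0\}$ is one of its components. By (F2), $U$ is therefore a union of at most $(2d+1)(4d+1)^m$ intervals.

To bound their lengths, let $J\subseteq U$ be a compact interval and take $w$ from Lemma~\ref{lem:curve}. Put $f_1(t)\coloneqq Q(w(t))$ and $f_j(t)\coloneqq w_j(t)$ for $j\ge2$. At all but finitely many $t$, the chain rule gives
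\[
f_1'=\partial_1Q+\sum_{j\ge2}\partial_jQ\cdot f_j',
\]
where the partial derivatives are evaluated at $w(t)$. Since $P(w(t))>0$, each of $|Q|$ and $|w_j\partial_jQ|$, $j\ge2$, is less than $2\delta|\partial_1Q|$. In particular, $\partial_1Q\ne0$. Hence
\[
|\partial_1Q|\le|Q|\,\Lambda f_1+\sum_{j\ge2}|w_j\partial_jQ|\,\Lambda f_j\le2\delta\,|\partial_1Q|\sum_{j=1}^m\Lambda f_j ,
\]
and so $\sum_j\Lambda f_j\ge1/(2\delta)$. Lemma~\ref{lem:growth} gives $|J|\le32m^2L^7\delta$, with $L\coloneqq d(2d+2)^{m-1}$.

The closure of $U$ is thus covered by $32m^2(2d+1)(4d+1)^mL^7$ closed intervals of length $\delta$. For $d\ge4$ and $m\ge2$ we have $32m^2(2d+1)\le d^{4m}$, $(4d+1)^m\le d^{3m}$ and $L^7\le d^{14m}$.
\end{proof}

\section{Bounding the Number of Iterations}\label{sec:iter}

We now apply Theorem~\ref{th:sard} to the algorithms. For a set $\T$ of format $(s,D)$, put
\[
R\coloneqq D^{168M}\qquad\text{and}\qquad C\coloneqq s^MD^{171M}.
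\]
We have not tried to optimise the numerical constants.

\subsection{Iterations at a Given Scale}

Our main result replaces the number of extreme points by the format.

\begin{theorem}\label{th:scale}
Let $\T$ have format $(s,D)$. In every run, lower or upper, and for every $\delta>0$,
\[
\bigl|\{k\in\N\mid\delta<\Delta_k\le2\delta\}\bigr|\le C .
\]
Consequently, for $0<\varepsilon<1$, at most $C\lceil\log_2(n/\varepsilon)\rceil$ iterations have gain greater than $\varepsilon$.
\end{theorem}

Before giving the proof, we show that an iteration with small gain ends at a near-critical point.

\begin{lemma}\label{lem:step}
Let $\T$ have format $(s,D)$. There is a set $\Q$ of at most $(sD+1)^M$ nonnegative polynomials with the following properties.
\begin{enumerate}
\item For all $Q\in\Q$ and $\delta>0$, the set $S_Q(\delta)$ is covered by $R$ closed intervals of length $\delta$.
\item For every iteration $k$ of a run, there is $Q\in\Q$ such that $\sigma_{k+1}\in S_Q(\delta)$ for all positive $\delta\ge\Delta_k$.
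\end{enumerate}
\end{lemma}

\begin{proof}
The quantities $v^T$, $\mu_T$ and $\sigma(T)$ depend only on the entries of $T$ indexed by $\E$. We regard these entries as $M$ variables, and set the other entries of the rows in $\Y$ to zero. We work in $\R^m$, where $m\coloneqq1+2n+M\le4M$, with coordinates $z=(t,\mu,v,T)$. Consider the equations
\begin{equation}\label{eq:lift}
t=\one^\top v,\qquad v=r_T+T|_\Y\,v,\qquad\mu=\one^\top+\mu\,T|_\Y ,
\end{equation}
which have degree at most two. For transient $T\in\T$, their only solution is $z(T)\coloneqq(\sigma(T),\mu_T,v^T,T)$.

For $T'\in\T$, let $Q_{T'}$ be the sum of the squares of two groups of polynomials. The first group consists of the differences between the two sides of the equations \eqref{eq:lift}. The second consists of those defining polynomials of the sets $\T_y$, $y\in\Y$, that vanish at $T'(y,\cdot)$. Let $\Q\coloneqq\{Q_{T'}\mid T'\in\T\}$. Applying (F4) to each row gives $|\Q|\le(sD+1)^M$. Each $Q\in\Q$ has degree at most $d\coloneqq2D$, and $4\le d\le D^2$. So $d^{21m}\le R$, and the first property follows from Theorem~\ref{th:sard}.

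For the second, let $T'\coloneqq T_{k+1}$ and $Q\coloneqq Q_{T'}$. Let $z=(t,\mu,v,T)$ be a zero of $Q$ sufficiently close to $z(T')$. The defining polynomials that vanish at $T'$ vanish at $T$, because $Q(z)=0$. The others keep their signs by continuity. Hence $T(y,\cdot)\in\T_y$ for all $y\in\Y$. As the rows are separately specified, these rows belong to a matrix in $\T$. This matrix is transient, by continuity of the spectral radius, and so $z=z(T)$. Lemma~\ref{lem:compare} now gives
\[
t-\mu g_k\le\sigma_k ,
\]
with equality at $z(T')$. Thus $z(T')$ is a local maximiser of $t-\mu g_k$ on $\{Q=0\}$. Moreover,
\[
\sum_{y\in\Y}|g_k(y)\mu_{T'}(y)|=\mu_{T'}g_k=\Delta_k\le\delta .
\]
So $z(T')$ is $\delta$-critical, and its first coordinate is $\sigma_{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scale}]
Consider the iterations $k$ with $\delta<\Delta_k\le2\delta$. By Lemma~\ref{lem:step}, their values $\sigma_{k+1}$ lie in a union of $(sD+1)^MR$ intervals of length $2\delta$. If $j<k$ are two such iterations, then $\sigma_{k+1}-\sigma_{j+1}\ge\Delta_k>\delta$. Each interval therefore accounts for at most two iterations, and $2(sD+1)^MR\le C$. For the last claim, cover $(\varepsilon,n]$ by $\lceil\log_2(n/\varepsilon)\rceil$ intervals of the form $(\delta,2\delta]$.
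\end{proof}

\subsection{Rate of Convergence}

Theorem~\ref{th:scale} does not say in which order large and small gains occur. The next result shows that each gain is eventually at least a fixed fraction of the remaining error. The fraction does not depend on $s$.

\begin{theorem}\label{th:rate}
Let $\T$ have format $(s,D)$. For every run there is $k_0\in\N$ such that, for all $k\ge k_0$,
\[
e_{k+1}\le2R\,\Delta_k\qquad\text{and}\qquad e_{k+1}\le\Bigl(1-\frac1{2R+1}\Bigr)e_k .
\]
\end{theorem}

\begin{proof}
The two inequalities are equivalent, because $\Delta_k=e_k-e_{k+1}$. Suppose that they fail for infinitely many $k$. For these $k$ we have $\Delta_k<(\sigma^*-\sigma_{k+1})/(2R)$. Infinitely many of them have the same polynomial $Q$ in Lemma~\ref{lem:step}. Since $\sigma_k\to\sigma^*$, the set
\[
\Sigma\coloneqq\Bigl\{t<\sigma^*\Bigm|t\in S_Q\Bigl(\frac{\sigma^*-t}{2R}\Bigr)\Bigr\}
\]
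accumulates at $\sigma^*$. Definition~\ref{def:crit} can be written with polynomial inequalities and real quantifiers, with $\delta$ as a variable. By (F1), $\Sigma$ is semialgebraic, so it contains an interval $(\sigma^*-\rho,\sigma^*)$ with $\rho>0$. This interval lies in $S_Q(\rho/(2R))$. By Lemma~\ref{lem:step}, that set is covered by intervals of total length $\rho/2$, which is a contradiction.
\end{proof}

Define the asymptotic number of \emph{iterations per bit} of a run as
\[
\iota\coloneqq\limsup_{k\to\infty}\frac{k}{\log_2(1/e_k)},
\]
with $\iota\coloneqq0$ if some $e_k$ is zero. Theorem~\ref{th:rate} gives
\begin{equation}\label{eq:iota}
\iota\le\frac1{\log_2(1+1/(2R))}\le2R .
\end{equation}

\subsection{Error after a Given Number of Iterations}

The index $k_0$ depends on the instance. We now give bounds that hold from the first iteration on.

\begin{theorem}\label{th:error}
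Let $\T$ have format $(s,D)$. For every run, every transient $T\in\T$ and every $k\in\N$,
\[
v_k\ge v^T-n\,h_T\,2^{-\lfloor(k-1)/C\rfloor}\,\one .
\]
In particular, if $p^*=p^T$ for some $T\in\T$, then $\|p^*-p_k\|_\infty\le n\,h_T\,2^{-\lfloor(k-1)/C\rfloor}$.
\end{theorem}

\begin{proof}
Let $j\coloneqq\lfloor(k-1)/C\rfloor$. All gains are at most $n$. By Theorem~\ref{th:scale}, at most $Cj<k$ of them exceed $n2^{-j}$, so $\Delta_i\le n2^{-j}$ for some $i\le k$. Lemma~\ref{lem:compare} gives
\[
v^T-v_k\le v^T-v_i\le G_Tg_i\le h_T\Delta_i\one .
\]
If $p^T=p^*$, then $\C_T=\Z$. So $T$ is transient, and $v^T-v_k=|p^*-p_k|$ on $\Y$.
\end{proof}

The number of iterations needed to come within $\varepsilon$ of the value of $T$, or to exceed it, is thus logarithmic in $h_T/\varepsilon$. The absorption times of the other chains in $\T$ may be unbounded or infinite. For integer data, absorption times can be removed from the statement.

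\begin{cor}\label{cor:bits}
There is an absolute constant $c$ with the following property. Let $\tau,\ell\in\N$, and let $\T$ have format $(s,D)$, with defining polynomials whose coefficients are integers of modulus at most $2^\tau$. Then every run satisfies $e_k\le2^{-\ell}$ for all $k\ge(sD)^{cM}(\tau+\ell)$.
\end{cor}

\begin{proof}
Choose the integer $b$ with $\sigma^*-2^{-\ell-1}\le2^{-\ell-1}b<\sigma^*$. Then $|b|\le2^{\ell+1}n$. Consider the points $z=(t,\mu,v,T)$ that satisfy \eqref{eq:lift} together with
\[
T(y,\cdot)\in\T_y\ \text{ for all }y\in\Y,\qquad\mu\ge0,\qquad2^{\ell+1}t\ge b .
\]
Such points exist, since $z(T_j)$ is one for large $j$. By (F5), one of them has $\log_2\|z\|\le(sD)^{O(M)}(\tau+\ell)$. Iterating $\mu=\one^\top+\mu T|_\Y$ and using $\mu\ge0$ gives $\sum_j\one^\top(T|_\Y)^j\le\mu$. So $T$ is transient, $z=z(T)$, and $h_T\le\sum_y\mu(y)\le n\|z\|$. Summing the bound of Theorem~\ref{th:error} over $\Y$, we get
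\[
e_k\le2^{-\ell-1}+n^3\|z\|\,2^{-\lfloor(k-1)/C\rfloor}.
\]
The claim follows, because $n\le M$ and $C\le(sD)^{171M}$.
\end{proof}

For such $k$, the vector $p_k+2^{-\ell}\one$ is a guaranteed upper bound on $\olp$ in the upper case. Likewise, $p_k-2^{-\ell}\one$ is a guaranteed lower bound on $\ulp$ in the lower case.

\subsection{Remark on Expected Hitting Times}

Suppose that, under every $T\in\T$, every state reaches $A$. Take $\Y\coloneqq\X\setminus A$, and replace $r_T$ by $\one$ or by $-\one$. The iteration then becomes Krak's algorithm~\cite{Krak} for upper or lower expected hitting times, respectively. The proofs of Lemmas~\ref{lem:compare} and~\ref{lem:step} only need $r_T$ to be affine in $T$. So, for format $(s,D)$, the first claim of Theorem~\ref{th:scale} still holds. If $H$ is the largest upper expected hitting time, then all gains are at most $nH$. The proof of Theorem~\ref{th:error} then bounds the error of the $k$-th iterate by $nH^22^{-\lfloor(k-1)/C\rfloor}$ in every state.

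\section{Tightness of the Bounds}\label{sec:tight}

All examples in this section concern upper hitting probabilities. Each has an absorbing target state $0$ and an absorbing failure state $*$, and $\Z=\{*\}$.

\subsection{The Worst-Case Rate}

The following construction borrows the restarts of the Purgatory game of Hansen, Kouck\'y and Miltersen~\cite{HKM} and the repeated roots of the slow example in~\cite{EKL}. To reach an exponent quadratic in $N$, it also hides a chain of roots inside every row.

\begin{theorem}\label{th:lower}
Let $a,b\in\N$ and $D\ge2$. There is an IMC with $N=a+b+2$ states, format $(4N,D)$ and $M\le5ab$ on which every upper run satisfies
\[
e_k\ge c_0\,4^{-k/D^{ab}}\qquad\text{for all }k\in\N,
\]
for some $c_0>0$ that depends on the run. In particular, $\iota\ge D^{ab}/2$.
\end{theorem}

\begin{proof}
The states are $0,1,\dots,a$, the state $*$, and states $y_1,\dots,y_b$ that move to $a$ with probability one. Put $K\coloneqq D^b$. For $1\le i\le a$, the rows in $\T_i$ are parametrised by the vectors $(\beta,u_1,\dots,u_b)\in[0,1]^{b+1}$ that satisfy
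\begin{equation}\label{eq:cone}
u_j^D\le\beta^{D-1}u_{j-1}\quad\text{for }1\le j\le b,\qquad\text{where }u_0\coloneqq1 .
\end{equation}
The corresponding row is
\[
T(i,i-1)=\frac{u_b}4,\qquad T(i,*)=\Bigl(1-\frac1K\Bigr)\frac\beta4,\qquad T(i,y_j)=\frac{u_j}{2b},
\]
with the remaining mass on $a$. Weighted geometric means are concave, so $\T_i$ is compact and convex. The parameters are multiples of entries of the row, so $\T_i$ is described by at most $3b+4+N\le4N$ polynomials of degree at most $D$. Also, $M\le a(b+3)+b\le5ab$. By induction, \eqref{eq:cone} gives $u_j\le\beta^{1-D^{-j}}$, and equality for all $j$ is feasible. Thus the largest value of $u_b$ for a given $\beta$ is $\beta^{1-1/K}$.

Let $T\in\T$ satisfy $\C_T=\{*\}$, and put $\xi_i\coloneqq p^T(i)/p^T(a)-1$ for $0\le i\le a$. Since $p^T(y_j)=p^T(a)$, the equation $p^T(i)=[Tp^T](i)$ reads
\begin{equation}\label{eq:rec}
4\xi_i=u_b\,\xi_{i-1}-\Bigl(1-\frac1K\Bigr)\beta ,
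\end{equation}
where $\beta$ and $u_b$ are the parameters of row $i$. A path from $a$ to the target must use every transition $i\to i-1$. So each row has $u_b>0$, and hence $\beta>0$. From $\xi_a=0$ and \eqref{eq:rec} we get $\xi_{a-1},\dots,\xi_0>0$. Young's inequality $\beta^{1-1/K}\xi\le(1-1/K)\beta+\xi^K/K$ then gives $\xi_i\le\xi_{i-1}^K$. Therefore
\begin{equation}\label{eq:roots}
\xi_0\ge\xi_{a-1}^{1/K^{a-1}} .
\end{equation}

Next we show that $\olp(a)=1$. Take any $w_1\in(0,1]$ and put $w_{i+1}\coloneqq w_i^K/(4K)$. Give row $i$ the parameters $\beta=w_i^K$ and $u_b=w_i^{K-1}$. By \eqref{eq:rec}, $\xi_i\le w_{i+1}$ implies $\xi_{i-1}\le w_i$. As $\xi_a=0$, we obtain $\xi_0\le w_1$. So $p^T(a)=1/(1+\xi_0)$ tends to one as $w_1\to0$.

Now consider a run, and let $\xi_i^{(k)}$ be the values for $T_k$. Row $a$ of $T_{k+1}$ maximises $u_b\,\xi_{a-1}^{(k)}-(1-1/K)\beta$. Every maximiser has $\beta=w^K$ and $u_b=w^{K-1}$, where $w=\min\{1,\xi_{a-1}^{(k)}\}$. Equation \eqref{eq:rec} for $T_{k+1}$ and $i=a$ gives
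\[
\xi_{a-1}^{(k+1)}=\Bigl(1-\frac1K\Bigr)\min\bigl\{1,\xi_{a-1}^{(k)}\bigr\}.
\]
Put $c_1\coloneqq\min\{1,\xi_{a-1}^{(1)}\}$. Since $(1-1/K)^K\ge1/4$, we have $\xi_{a-1}^{(k)}\ge c_14^{-k/K}$. By \eqref{eq:roots}, $\xi_0^{(k)}\ge c_14^{-k/K^a}$. Finally,
\[
e_k\ge1-p_k(a)=\frac{\xi_0^{(k)}}{1+\xi_0^{(k)}}\ge\frac{c_1}2\,4^{-k/D^{ab}} .\qedhere
\]
\end{proof}

\begin{cor}\label{cor:theta}
Let $N\ge4$ and $D\ge2$. Take the supremum of $\iota$ over all upper runs on IMCs with $N$ states and format $(s,D)$ for some $s$. This supremum lies between $\frac12D^{\lfloor(N-2)^2/4\rfloor}$ and $2D^{168N^2}$.
\end{cor}

\begin{proof}
The upper bound is \eqref{eq:iota}. For the lower bound, take $a=\lfloor N/2\rfloor-1$ and $b=\lceil N/2\rceil-1$ in Theorem~\ref{th:lower}.
\end{proof}

The same chains show that the constant of Theorem~\ref{th:scale} must be at least $D^{ab}/2\ge D^{M/5}/2$. Indeed, by Theorems~\ref{th:rate} and~\ref{th:lower}, all but a bounded number of the first $k$ gains exceed a constant multiple of $4^{-k/D^{ab}}$. These gains lie in $2k/D^{ab}+O(1)$ intervals of the form $(\delta,2\delta]$.

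\subsection{Necessity of the Assumptions}

The last two examples have one state $y$ besides $0$ and $*$. We write its row as the pair $(T(y,0),T(y,*))$, with the remaining mass on $y$. The first shows that compactness and convexity alone give no rate of convergence.

\begin{ex}
Let $(q_k)_{k\in\N}$ be any strictly increasing sequence in $(0,1)$. Put $w_1=w_2\coloneqq1$ and $w_{k+2}\coloneqq w_{k+1}(q_{k+1}-q_k)$, so that $w_k$ decreases to zero. Let $\T_y$ be the closed convex hull of the rows $(w_kq_k,\,w_k(1-q_k))$. The $k$-th row has hitting probability $q_k$. At the value $q_k$, the residual of the $j$-th row is $w_j(q_j-q_k)$. This is nonpositive for $j\le k$, equal to $w_{k+2}$ for $j=k+1$, and at most $(1-q_k)w_{k+2}$ for $j\ge k+2$. The run that starts from the first row therefore has $p_k(y)=q_k$ for all $k$.
\end{ex}

The second shows that a bound on the error, unlike a bound on the number of large gains, must depend on the coefficients. The number of iterations has to grow like $\log h_T$ in Theorem~\ref{th:error}, and like $\tau$ in Corollary~\ref{cor:bits}.

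\begin{ex}
Let $0<\eta<1/8$. Let $\T_y$ be the convex hull of the row $(\eta,0)$ and the rows $(w(1-w)/2,\,w(1+w)/2)$, $w\in[0,1]$. By (F1), applied with $\eta$ as a variable, this family is described by a fixed list of polynomials in $\eta$ and the row. They can be taken with integer coefficients. So the format does not depend on $\eta$, and for $\eta=2^{-\tau}$ the coefficients can be taken to be integers of $O(\tau)$ bits. The row $(\eta,0)$ attains $\olp(y)=1$ and has absorption time $1/\eta$.

The row with parameter $w>0$ has hitting probability $(1-w)/2$. At this value, the row with parameter $w'$ has residual $w'(w-w')/2$. Its maximum is $w^2/8$, attained at $w'=w/2$. The row $(\eta,0)$ has residual less than $\eta$. So the run that starts at $w=1/2$ halves $w$ for as long as $w^2\ge8\eta$. Its error exceeds $1/2$ for all $k\le\log_4(1/(2\eta))$.
\end{ex}

\section{Conclusions and Future Work}\label{sec:concl}

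For semialgebraic credal sets, the number of exact iterations with gain in a range $(\delta,2\delta]$ is bounded in terms of the format and the number of transitions alone. The same geometric argument gives geometric convergence, also when the upper hitting probability is not attained. In the upper case, the worst asymptotic number of iterations per bit is $D^{\Theta(N^2)}$.

The following questions remain open.
\begin{itemize}
\item \emph{The constant in the exponent.} Corollary~\ref{cor:theta} places it between $1/4$ and $168$. We also have not determined the best dependence on $s$ in Theorem~\ref{th:scale}.
\item \emph{Entropic credal sets.} Lemma~\ref{lem:growth} fails for functions defined with exponentials. We do not know whether Theorem~\ref{th:scale} has an analogue for Kullback--Leibler balls.
\item \emph{Inexact iterations.} Lemma~\ref{lem:step} uses the exact optimality of the new rows. A version that allows rounding errors would be the first step from iteration counts to bounds on the number of bit operations.
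\end{itemize}

\appendix
\section{Proofs of Auxiliary Lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
We have $v^T-v_k=G_T(r_T+T|_\Y\,v_k-v_k)$. The vector in parentheses is at most $g_k$, with equality for $T=T_{k+1}$, and $G_T$ is nonnegative. This proves the first inequality. Multiplying by $\one^\top$ gives the second. The last claim follows from $\mu_{T_{k+1}}\ge\one^\top$ and $g_k\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:open}]
We use a penalty argument, as in McShane's proof of the multiplier rule~\cite{McShane}. Let $z$, $\gamma$ and $\varphi$ be as in Definition~\ref{def:crit}. Choose a closed ball $U$ centred at $z$ such that $z$ maximises $\varphi$ on $U\cap\{Q=0\}$. For $\lambda>0$, let $w^\lambda$ maximise
\[
\varphi(w)-\|w-z\|_2^2-\lambda Q(w)
\]
over $U$. Comparison with $w=z$ gives
\begin{equation}\label{eq:pen}
\|w^\lambda-z\|_2^2+\lambda Q(w^\lambda)\le\varphi(w^\lambda)-\varphi(z).
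\end{equation}
The right-hand side is bounded and $Q\ge0$, so $Q(w^\lambda)\to0$ as $\lambda\to\infty$. Every limit point $w$ of $(w^\lambda)$ is thus a zero of $Q$ in $U$, and it satisfies $\|w-z\|_2^2\le\varphi(w)-\varphi(z)\le0$. Hence $w^\lambda\to z$, and \eqref{eq:pen} gives $\lambda Q(w^\lambda)\to0$.

For large $\lambda$, the point $w^\lambda$ is interior to $U$, so
\[
\lambda\nabla Q(w^\lambda)=\nabla\varphi-2(w^\lambda-z)\longrightarrow(1,-\gamma_2,\dots,-\gamma_m).
\]
It follows that $\lambda^2P(w^\lambda)\to4\delta^2-\sum_{j\ge2}(\gamma_jz_j)^2\ge3\delta^2$. So $P(w^\lambda)>0$ for all large $\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
We use a silhouette curve, as in Canny's roadmaps~\cite{Canny}. Let $W(w)\coloneqq(1+\|w\|_2^2)^{d+1}$. The projections of the sets $\{P>2\eta W\}$ onto the first coordinate are open. They grow as $\eta\downarrow0$, and together they cover $J$. By compactness, we can fix $\eta>0$ for which one of them covers $J$.

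Every monomial of degree at most $2d+2$ is bounded in modulus by $W$. So every real polynomial $F$ of degree at most $2d+2$ whose coefficients are close enough to those of $P-\eta W$ satisfies
\[
P-2\eta W\le F\le P-\tfrac12\eta W .
\]
For such $F$, the set $\{F\ge0\}$ lies in $\{P>0\}$, and its projection contains $J$. It is compact, because $\deg P\le2d$.

Let $V_F\coloneqq\{w\in\CC^m\mid F(w)=\partial_3F(w)=\dots=\partial_mF(w)=0\}$. For fixed $w$, these are $m-1$ independent linear conditions on $F$. So the set of complex pairs $(F,w)$ with $w\in V_F$ has dimension one more than the space of polynomials $F$. By the theorem on the dimension of fibres, $\dim V_F\le1$ for all $F$ outside a proper algebraic subset. Such a subset contains no nonempty open set of real polynomials. We may therefore fix a real $F$ as above with $\dim V_F\le1$.

For $t\in J$, let $w$ maximise $w_2$ on the nonempty compact set $\{F\ge0,\ w_1=t\}$. Then $F(w)=0$, since otherwise $w_2$ could be increased. If $\partial_jF(w)\ne0$ for some $j\ge3$, then a small change of $w_j$ makes $F$ positive, and again $w_2$ could be increased. Hence $w\in V_F$. By (F1), there is a semialgebraic map $w\colon J\to V_F\cap\{F\ge0\}$ with $w_1(t)=t$.

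By (F3), the degrees of the irreducible components of $V_F$ sum to at most $(2d+2)^{m-1}$. Let $f$ have degree at most $d$, and consider the map $w\mapsto(w_1,f(w))$. The preimage of a line under this map is given by one equation of degree at most $d$. By B\'ezout's theorem, a component of degree $\kappa$ is therefore mapped to a point or into a plane curve of degree at most $d\kappa$. In the first case we choose a line through the point. The product of the equations of these lines and curves is the required $\Phi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
We may assume $|J|>0$. Write $\Phi_i(t,u)=\sum_ja_{ij}(t)u^j$, omitting the coefficients that vanish identically. Together, the $a_{ij}$ have at most $mL(L+1)/2\le mL^2-1$ complex roots. The real parts of these roots cut $J$ into at most $mL^2$ intervals. Let $t_0$ be the midpoint of the longest one. Then every root is at distance at least $\rho\coloneqq|J|/(2mL^2)$ from $t_0$.

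Let $J_0\subseteq J$ be the interval of length $\rho/L$ centred at $t_0$. Factoring $a_{ij}$ into linear factors gives, for $t\in J_0$,
\[
\frac12\le\Bigl(1-\frac1{2L}\Bigr)^L\le\Bigl|\frac{a_{ij}(t)}{a_{ij}(t_0)}\Bigr|\le\Bigl(1+\frac1{2L}\Bigr)^L\le2 .
\]
Fix $i$, and let $t\in J_0$ satisfy $f_i(t)\ne0$. The terms $a_{ij}(t)f_i(t)^j$ are nonzero, there are at most $L+1$ of them, and they sum to zero. So the two largest moduli differ by a factor of at most $L$. If their indices are $j\ne l$, then
\[
\Bigl|(j-l)\ln|f_i(t)|-\ln\bigl|a_{il}(t_0)/a_{ij}(t_0)\bigr|\Bigr|\le\ln(4L).
\]
There are at most $L^2$ pairs $\{j,l\}$. Hence the values of $\ln|f_i|$ on $J_0\cap\{f_i\ne0\}$ lie in a set of measure at most $2L^2\ln(4L)$.

For all but finitely many $u$, the polynomial $\Phi_i(\cdot,u)$ is nonzero and has at most $L$ roots. So $\ln|f_i|$ takes all but finitely many values at most $2L$ times. Changing variables on each of its monotone pieces, we get
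\[
\int_{J_0}\Lambda f_i\,dt\le4L^3\ln(4L)\le8L^4 .
\]
Summing over $i$ gives $|J_0|/\delta\le8mL^4$. Finally, $|J|=2mL^3|J_0|\le16m^2L^7\delta$.
\end{proof}

\end{document}
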